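# Learning Curves in the Presence of a Neutral Zone

Claude

*Autonomous unpublished manuscript*

A classification problem has a neutral zone when a whole region of parameter values gives error-free machines. For this situation Amari, Fujita, and Shinomoto derived, under a regularity condition, the law $\varepsilon(t)\sim Bt^{-2}$ for the error of a machine drawn at random from those that fit $t$ noiseless examples. The present paper examines this law for networks with $n\ge2$ inputs and a fully connected first layer. Suppose that the input density is bounded and has bounded support, that both classes occur, and that the prior density is positive and continuous. Then (1) $\varepsilon(t)\ge ct^{-1-2/(n+1)}$ for all $t$, whatever the rest of the network computes, so the rate $t^{-2}$ is never reached. Suppose further that the prior is Gaussian and that the two classes fill disjoint smooth compact regions with a positive continuous density. Then (2) smooth layered networks attain this exponent, while (3) rectified linear networks with $k$ units in the first hidden layer have $\varepsilon(t)\sim Bt^{-1-2/(n+\min(k,n))}$ if the regions are linearly separable. Finally, (4) keeping a machine until it makes an error does not change the learning curve.

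## 1 Introduction

Amari, Fujita, and Shinomoto (1992) used the annealed approximation to sort learning curves into four types, which they described as independent of the architecture. The $1/t$ behavior of their first and fourth types was studied further by Amari (1993), Amari and Murata (1993), and Haussler *et al.* (1994).

The second type is the only one faster than $1/t$. It concerns a noiseless problem in which the correct parameters have positive measure. Assuming that the error of a machine grows linearly with its distance from the correct region, they obtained $\varepsilon(t)\sim Bt^{-2}$. They also remarked that the decay becomes exponential if a machine is replaced only when it errs.

Later theories of distribution-dependent rates treat the best learner or the worst consistent learner, and prove lower bounds by constructing a difficult distribution (Schuurmans 1997; Bousquet *et al.* 2021; Hanneke and Xu 2024). For randomly chosen consistent networks, Buzaglo *et al.* (2024) and Madhow and Wang (2026) give upper bounds of order $1/t$, up to logarithms. Martinetz *et al.* (2024) show for separable classes that the fraction of consistent machines with error above a fixed level decreases exponentially. These results do not determine the rate of the average error when there is a neutral zone.

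The closest earlier results belong to stochastic geometry. For $t$ uniform points in a convex body in $R^n$, Schneider (1987) proved that the expected mean width of their convex hull falls short of that of the body by between $ct^{-2/(n+1)}$ and $Ct^{-1/n}$. Asymptotic formulas for smooth bodies, and for the dual problem of random halfspaces, are given by Schneider and Wieacker (1980), Böröczky *et al.* (2010), and Fodor *et al.* (2016). A simple perceptron with convex classes is essentially their problem, and its exponent should be credited to this literature.

In a multilayer network, the decision regions and the set of consistent parameters need not be convex. We prove that the exponent $1+2/(n+1)$ is nevertheless a limit for every network with a fully connected first layer, on every problem that has a neutral zone and a bounded input density of bounded support. No convexity, smoothness, or finite VC dimension is required. We then calculate exact asymptotic curves for smooth data. They show that the limit is attained, and that the exponent can depend on both the activation function and the width. The annealed approximation is not assumed anywhere.

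## 2 Main Results

Let $n\ge2$. Inputs $x\in R^n$ are drawn independently from a density $p(x)$, and a teacher attaches the label $y_0(x)=\pm1$. A machine with parameter $w\in R^m$ outputs $y(x,w)=1$ if $f(x,w)>0$, and $-1$ otherwise. We call it a *network* if

$$f(x,w)=F(Wx+\theta,u),\qquad w=(W,\theta,u).$$

Here $W$ is a $k\times n$ matrix, $\theta\in R^k$, the vector $u$ collects any other parameters, and $F$ is an arbitrary Borel function. This includes networks of threshold elements or analog elements, of any depth. Put

$$e(w)=\mathrm{Prob}\{y(x,w)\ne y_0(x)\},\qquad S_0=\{w\mid e(w)=0\}.$$

The learner draws $w$ from a prior density $q(w)$, conditioned on classifying $t$ examples correctly. The average of $e(w)$ over this draw and over the examples is $\varepsilon(t)$. Our basic assumptions are as follows.

- **(A1)** $p(x)\le M$ everywhere, $p(x)=0$ for $|x|>R$, and both labels have positive probability.
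- **(A2)** $q$ is positive and continuous on $R^m$.
- **(A3)** There is a neutral zone, in the sense that $S_0$ has an interior point.

Two further notions are needed for the exact curves. We say that the *data are smooth* if the positive and negative examples fill disjoint compact sets $K_+$ and $K_-$, each the closure of a nonempty open set with $C^2$ boundary, and $p$ is continuous and positive on these sets and zero elsewhere. Smooth data satisfy (A1).

A *layered network* is a fully connected feedforward network with a linear output unit, all of whose weights and biases are parameters. It is *smooth* if its activation function is $C^2$ with bounded first and second derivatives, as for $\tanh$. The simple perceptron counts as smooth. It is *rectified linear* if it has at least one hidden layer and the activation function is $\max(s,0)$. For such networks and smooth data, (A3) holds whenever some $w$ gives $f>0$ on $K_+$ and $f<0$ on $K_-$.

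Below, $\sim$ means that the ratio tends to 1. The constants $c,C,B$ are positive and finite, and may depend on the network, the data, and the prior.

**Case 1.** For any network satisfying (A1)–(A3),

$$\varepsilon(t)\ge c\,t^{-1-2/(n+1)}\qquad(t\ge1).$$

**Case 2.** For a smooth layered network with a Gaussian prior, smooth data, and (A3),

$$\varepsilon(t)\sim B\,t^{-1-2/(n+1)}.$$

**Case 3.** For a rectified linear network with $k$ units in its first hidden layer, a Gaussian prior, and smooth data,

$$\varepsilon(t)\sim B\,t^{-1-2/(n+\min(k,n))}.$$

This holds for every $k$ if a hyperplane strictly separates $K_+$ from $K_-$, and for all sufficiently large $k$ otherwise.

**Case 4.** Under (A1)–(A3), a learner that redraws its machine only after an error has exactly the same $\varepsilon(t)$. It eventually reaches $S_0$, but its expected waiting time is infinite.

## 3 The Average Error and Its Annealed Value

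Let $V_t$ be the set of parameters consistent with the first $t$ examples. Let $Z_t$ and $P_0>0$ be the prior probabilities of $V_t$ and $S_0$. By Fubini's theorem, $P_0\le Z_t\le1$ almost surely. Writing $\langle\ \rangle$ for the average over examples, we have $\varepsilon(t)=\langle(Z_t-Z_{t+1})/Z_t\rangle$. Define

$$I(t)=\langle Z_t-Z_{t+1}\rangle=\int q(w)\,e(w)\{1-e(w)\}^t\,dw .$$

Then

$$I(t)\le\varepsilon(t)\le I(t)/P_0.\tag{3.1}$$

The replacement of $Z_t$ by $P_0$ is also used by Martinetz *et al.* (2024).

To see how much this replacement loses, write

$$\varepsilon(t)=\int q(w)\,e(w)\{1-e(w)\}^t\,\langle Z_t^{-1}\mid w\in V_t\rangle\,dw .$$

Given $w\in V_t$, the examples remain independent, and each is misclassified by another parameter $w'$ with probability at least $e(w')-e(w)$. If $e(w)\le t^{-1/2}$, it follows that $\langle Z_t\mid w\in V_t\rangle\le P_0+\eta_t$, where

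$$\eta_t=\int_{e(w')>0}q(w')\{1-(e(w')-t^{-1/2})_+\}^t\,dw'.$$

Dominated convergence gives $\eta_t\to0$. The parameters with $e(w)>t^{-1/2}$ contribute at most $\exp(-\sqrt t)$ to $I(t)$. By Jensen's inequality,

$$\varepsilon(t)\ge\frac{I(t)-\exp(-\sqrt t)}{P_0+\eta_t}.$$

Consequently, whenever $I(t)$ is bounded below by a power of $t$,

$$\varepsilon(t)\sim I(t)/P_0.\tag{3.2}$$

Since $\langle Z_t\rangle\to P_0$, the annealed value $I(t)/\langle Z_t\rangle$ is then asymptotically exact. It remains to evaluate $I(t)$.

## 4 Case 1: An Arbitrary Network

Assume (A1)–(A3). We move a correct machine through an $n$-parameter family obtained by shearing the input space. Within this family, the error is the integral of a nonnegative function over a hyperplane. We show that this integral cannot grow too abruptly in most directions at once. The Lebesgue measure of a set $X$ is written $|X|$.

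**Step 1: Shearing the input.** Let $w\in S_0$ and $d\in R^n$. Replacing $\theta$ by $\theta+Wd$ gives the machine with output $y(x+d,w)$. Its error is continuous in $d$, because it is a sum of two convolutions of an integrable function with a bounded one.

This error cannot vanish for all $d$. If it did, Fubini's theorem would show that, for $p$-almost every $x$, the function $y(\cdot,w)$ equals the constant $y_0(x)$ almost everywhere. This is impossible when both labels occur.

Thus each $w\in S_0$ has a rational $d$ giving positive error. Since there are only countably many such $d$, a single $d\neq0$ works on a bounded set $S$ of interior points of $S_0$ with $|S|>0$. Choose orthonormal coordinates $x=(z,s)\in R^{n-1}\times R$ in which $d=(0,|d|)$. We call the $s$ direction vertical.

Write $W=(W_z,W_s)$ accordingly. For $a\in R^{n-1}$ and $b\in R$, let $w[a,b]$ be obtained from $w$ by

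$$W_z\mapsto W_z-W_sa^T,\qquad\theta\mapsto\theta+bW_s .$$

This is a linear map of $w$ with determinant 1, and

$$y((z,s),w[a,b])=y((z,s+b-a\cdot z),w).$$

Put $b_*=|d|+2$ and $D=\{|a|\le1\}\times[0,b_*]$, and abbreviate $e(w[a,b])$ to $e(a,b)$. The parameters $w[a,b]$ with $w\in S$ and $(a,b)\in D$ lie in a compact set, on which $q$ is bounded below. Changing variables for each $(a,b)$ and averaging over $D$, we get

$$I(t)\ge c\int_Sdw\int_De(a,b)\{1-e(a,b)\}^t\,da\,db.\tag{4.1}$$

We shall prove that, for each $w\in S$ and all sufficiently small $\delta>0$,

$$\int_De(a,b)\,\mathbf 1\{e(a,b)\le\delta\}\,da\,db\ \ge\ c(w)\,\delta^{(n+3)/(n+1)},\qquad c(w)>0.\tag{4.2}$$

In Steps 2–6, $w$ is fixed and constants may depend on it.

**Step 2: The error as a projection.** Define

$$\rho(z,\sigma)=\int p(z,s)\,\mathbf 1\{y((z,s+\sigma),w)\ne y_0(z,s)\}\,ds,$$

so that

$$e(a,b)=\int\rho(z,b-a\cdot z)\,dz .$$

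Since $w$ is interior to $S_0$, there is $\gamma\in(0,1]$ with $e(0,b)=0$ for $|b|\le\gamma$. Hence $\rho=0$ almost everywhere on $|\sigma|\le\gamma$. Let $\mu$ be the measure with density $\rho$ on the region $\{|z|\le R,\ \sigma>\gamma\}$. All sets of points $(z,\sigma)$ below are taken within this region.

Put $\alpha=\min(1,\gamma/R)$ and $\pi_a(z,\sigma)=\sigma+a\cdot z$. For $|a|\le\alpha$ we have $|a\cdot z|\le\gamma$. Therefore the image of $\mu$ under $\pi_a$ is the measure $e(a,b)\,db$ on $b>0$. Moreover,

$$\mu\{\pi_a\le b_*\}\ \ge\ \mu\{\sigma\le|d|+1\}=\int_0^{|d|+1}e(0,b)\,db=:\mu_0,$$

and $\mu_0>0$ by the choice of $d$.

**Step 3: Thin sets carry little mass.** Fix $z$ and $\sigma>\gamma$. Divide $[-R,R]$ into intervals of length at most $\gamma$, and split each interval according to the value of $y_0(z,\cdot)$. This gives $J$ classes, with $J$ independent of $z$ and $\sigma$. Let $G_i$ consist of the points $s$ in the $i$th class for which $y((z,s+\sigma),w)\ne y_0(z,s)$. Put $\rho_i=\int_{G_i}p(z,s)\,ds$, so that $\sum\rho_i=\rho(z,\sigma)$.

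Suppose that $s'<s$ both belong to $G_i$. Then $\tau=\sigma-(s-s')$ lies in $(0,\sigma)$, and $s+\tau=s'+\sigma$. Since $s$ and $s'$ have the same label, the shift $\tau$ misclassifies $s$. Using $p\le M$, we obtain

$$\int_0^\sigma\rho(z,\tau)\,d\tau\ \ge\ \sum_i\int_{G_i}p(z,s)\,|G_i\cap(-\infty,s)|\,ds\ \ge\ \sum_i\frac{\rho_i^2}{2M}\ \ge\ \frac{\rho(z,\sigma)^2}{2MJ}.$$

Call $T=\{\pi_a\le b\}$ a *cap*, and let $\Psi(z)$ be the integral of $\rho$ over its vertical section at $z$. For almost every $z$, the last inequality gives $\rho^2\le2MJ\,\Psi(z)$ on that section.

Now let $X\subset T$ have vertical sections of length $\ell(z)\le r$. Then $\mu(X)\le\int\ell\sqrt{2MJ\Psi}\,dz$. Since $\int\Psi\,dz=\mu(T)$ and $\int\ell^2dz\le r|X|$, the Cauchy–Schwarz inequality yields

$$\mu(X)^2\le2MJ\,\mu(T)\,r\,|X|.\tag{4.3}$$

**Step 4: Caps of nearly equal mass.** The use of caps of fixed mass is borrowed from the theory of floating bodies (Bárány and Larman 1988; Bárány *et al.* 2020). Let $0<\nu\le\mu_0$. For each $|a|\le\alpha$, choose $\beta(a)\in[0,b_*]$ with $\mu\{\pi_a\le\beta(a)\}=\nu$. Let $H$ be the least concave majorant of $\beta$ on this ball, and put $T_a=\{\pi_a\le H(a)\}$. Then $0\le H\le b_*$, and

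$$\nu\le\mu(T_a)\le(n+1)\nu.\tag{4.4}$$

Indeed, by Carathéodory's theorem, $H(a)$ is the supremum of $\sum\tau_i\beta(a_i)$ over convex combinations $a=\sum\tau_ia_i$ of $n+1$ points. Since $\pi_a=\sum\tau_i\pi_{a_i}$, the cap $\{\pi_a\le\sum\tau_i\beta(a_i)\}$ is covered by the caps $\{\pi_{a_i}\le\beta(a_i)\}$. The mass of a cap is continuous in its level, so (4.4) follows.

**Step 5: Neighboring caps overlap.** Fix a finite set $U$ of unit vectors in $R^{n-1}$ with the following property: for every $\xi\in R^{n-1}$, some basis $\omega_1,\dots,\omega_{n-1}$ contained in $U$ satisfies $\xi\cdot\omega_i\ge|\xi|/2$ for all $i$. Such a set exists by compactness of the unit sphere.

The concave function $H$ has Lipschitz constant at most $2b_*/\alpha$ on $|a|\le\alpha/2$. Its derivative along any line therefore has total variation at most $4b_*/\alpha$ there. Let $0<\lambda\le\alpha/4$. Integration along lines parallel to a unit vector $\omega$ gives

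$$\int_{|a|\le\alpha/4}\{2H(a)-H(a+\lambda\omega)-H(a-\lambda\omega)\}\,da\le C\lambda^2 .$$

The integrand is nonnegative. By Markov's inequality, it is at most $C_1\lambda^2$, simultaneously for all $\omega\in U$, on a set $\mathcal A$ filling at least half of the ball $|a|\le\alpha/4$. The constant $C_1$ does not depend on $\nu$ or $\lambda$.

Fix $a\in\mathcal A$, and let $\zeta$ be a supergradient of $H$ at $a$. From $H(a-\lambda\omega)\le H(a)-\lambda\zeta\cdot\omega$, we get

$$H(a+\lambda\omega)-\pi_{a+\lambda\omega}\ \ge\ \{H(a)-\pi_a\}+\lambda(\zeta-z)\cdot\omega-C_1\lambda^2\qquad(\omega\in U).\tag{4.5}$$

Let $X_0$ be the part of $T_a$ where both $H(a)-\pi_a<C_1\lambda^2$ and $|z-\zeta|<2C_1\lambda$. For a point of $T_a\setminus X_0$, take the basis belonging to $\xi=\zeta-z$. By (4.5), the point lies in all of the caps $T_{a+\lambda\omega_1},\dots,T_{a+\lambda\omega_{n-1}}$.

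The set $X_0$ has vertical sections of length at most $C_1\lambda^2$ and volume at most $C\lambda^{n+1}$. By (4.3) and (4.4), $\mu(X_0)^2\le C\nu\lambda^{n+3}$. We now set

$$\lambda=c_1\nu^{1/(n+3)},$$

with $c_1$ so small that $\lambda\le\alpha/4$ and $\mu(X_0)\le\nu/4$ for all $\nu\le\mu_0$.

**Step 6: Overlapping caps cannot all be concentrated on a few levels.** Put $\delta=\nu/(c_2\lambda^2)$, where $c_2$ will be chosen shortly. For $|a'|\le\alpha$, define

$$E_{a'}=\{b\in[0,H(a')]\mid e(a',b)>\delta\},\qquad L(a')=\int_0^{H(a')}e(a',b)\,\mathbf 1\{e(a',b)\le\delta\}\,db .$$

Thus $L(a')$ is the mass of the part of $T_{a'}$ that $\pi_{a'}$ maps outside $E_{a'}$. By (4.4),

$$|E_{a'}|\le r:=(n+1)c_2\lambda^2 .$$

For each basis in $U$, let $X$ consist of the points of $T_a$ satisfying $\pi_{a'}\in E_{a'}$ for all $n$ values $a'=a,\ a+\lambda\omega_1,\dots,a+\lambda\omega_{n-1}$. These $n$ linear forms have determinant $\pm\lambda^{n-1}\det(\omega_1,\dots,\omega_{n-1})$. Hence $|X|\le Cr^n\lambda^{1-n}$. The vertical sections of $X$ have length at most $r$, so (4.3) gives

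$$\mu(X)^2\le C\nu\,r^{n+1}\lambda^{1-n}\le C'c_2^{\,n+1}\nu^2 .$$

Choose $c_2$, independently of $\nu$ and $a$, so that these finitely many sets $X$ have total mass at most $\nu/4$.

After removing them and $X_0$ from $T_a$, mass at least $\nu/2$ remains. By Step 5, each remaining point lies in some $T_{a'}$ with $\pi_{a'}\notin E_{a'}$, where $a'=a$ or $a'\in a+\lambda U$. Therefore

$$L(a)+\sum_{\omega\in U}L(a+\lambda\omega)\ge\nu/2\qquad(a\in\mathcal A).$$

Integrating over $\mathcal A$ gives $\int_{|a|\le\alpha}L(a)\,da\ge c\nu$. Since $\delta$ is a constant multiple of $\nu^{(n+1)/(n+3)}$, this proves (4.2).

Finally, take $\delta=1/(2t)$. Then $(1-e)^t\ge1/2$ whenever $e\le\delta$. By (4.1), (4.2), and Fatou's lemma,

$$\liminf_{t\to\infty}t^{(n+3)/(n+1)}I(t)>0 .$$

As $I(t)$ is nonincreasing, we have established the following.

**Theorem 1.** *For every network with $n\ge2$ inputs satisfying (A1)–(A3), there is $c>0$ such that*

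$$\varepsilon(t)\ge I(t)\ge c\,t^{-1-2/(n+1)}\qquad\text{for all }t\ge1.$$

*In particular, $t^2\varepsilon(t)\to\infty$.*

**Remark.** Theorem 1 shows that (3.2) always applies to these networks. Summing over $t$ also gives

$$\langle Z_t\rangle-P_0=\sum_{t'\ge t}I(t')\ge c\,t^{-2/(n+1)}.\tag{4.6}$$

## 5 Case 2: A Smooth Layered Network

In this section and the next, the data are smooth and $q$ is a nondegenerate Gaussian density. We first derive a formula used in both sections.

Separate the output threshold from the other parameters, writing $w=(v,h)$ and $f=g(x,v)-h$. Put

$$h_+(v)=\min_{K_+}g,\qquad h_-(v)=\max_{K_-}g,$$

$$\Phi_+(r)=\mathrm{Prob}\{x\in K_+,\ g\le h_++r\},\qquad\Phi_-(r)=\mathrm{Prob}\{x\in K_-,\ g\ge h_--r\}.$$

For each $v$ and all but countably many $h$,

$$e(v,h)=\Phi_+(h-h_+)+\Phi_-(h_--h).$$

Suppose that there are constants $\kappa,c>0$ and a function $\Lambda(v)\ge1$ of polynomial growth such that, for almost every $v$,

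$$\Phi_\pm(r)\ge c\min\{1,r/\Lambda(v)\}^\kappa\qquad(r>0),\tag{5.1}$$

$$A_\pm(v)=\lim_{r\downarrow0}r^{-\kappa}\Phi_\pm(r)\ \text{ exists in }(0,\infty].\tag{5.2}$$

We claim that $t^{1+1/\kappa}I(t)/P_0$ then converges to the finite number

$$B=\frac{\Gamma(1+1/\kappa)}{\kappa P_0}\sum_\pm\int_{h_-\le h_+}q(v,h_\pm(v))\,A_\pm(v)^{-1/\kappa}\,dv,\tag{5.3}$$

where $\infty^{-1/\kappa}=0$. Positivity of $B$ must be checked separately.

To prove the claim, put $r=\max(h-h_+,h_--h)$. The error vanishes for $r<0$. Up to an endpoint, the set where $r>0$ consists of the two half-lines

$$h=h_\pm\pm r,\qquad r>\max\{0,(h_--h_+)/2\}.$$

By (5.1), the part with $r>\Lambda(v)$ contributes at most $\exp(-ct)$ to $I(t)$. On the remainder, substitute $r=t^{-1/\kappa}\tau$. The integrand of $t^{1+1/\kappa}I(t)$ becomes $q\cdot te(1-e)^t$, and

$$te(1-e)^t\le\exp(-te/2)\le\exp\{-c(\tau/\Lambda)^\kappa/2\}.$$

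Since $\int\Lambda(v)\sup_hq(v,h)\,dv<\infty$, dominated convergence applies.

If $h_->h_+$, each fixed $\tau$ eventually leaves the range of integration. If $h_-\le h_+$, then $e=\Phi_\pm(r)$ on the respective half-line. In that case $te(1-e)^t$ tends to $A_\pm\tau^\kappa\exp(-A_\pm\tau^\kappa)$, or to 0 when $A_\pm=\infty$. Integration over $\tau$ gives (5.3).

Now let the network be smooth. We verify (5.1) and (5.2) with $\kappa=(n+1)/2$. It is enough to treat $K_+$, since $K_-$ is handled by reversing the sign of $g$. A *minimizer* will mean a point of $K_+$ where $g=h_+$.

Let $\Lambda(v)$ be a polynomial bound for the gradient and Hessian of $g$ in $x$. Because the boundary is compact and $C^2$, there is $R_0\in(0,1]$ such that every point of $K_+$ lies in a closed ball of radius $R_0$ contained in $K_+$. Let $\Omega$ be such a ball containing a minimizer $x^*$, and let $0<\eta\le R_0$.

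If $\nabla g(x^*)=0$, then $g\le h_++\Lambda\eta$ on the part of $\Omega$ within distance $\sqrt\eta$ of $x^*$. This part has volume at least $c\eta^{n/2}$.

Otherwise $x^*\in\partial\Omega$, and the gradient points to the center of $\Omega$. On the spherical cap of height $\eta$ at $x^*$ we have $|x-x^*|^2\le2R_0\eta$, and therefore $g\le h_++2\Lambda\eta$. This cap has volume at least $c\eta^{(n+1)/2}$.

Since $p$ is bounded below on $K_+$, these estimates prove (5.1). The first also shows that $A_+=\infty$ if some minimizer has zero gradient.

Suppose that no minimizer has zero gradient. Every minimizer is then on $\partial K_+$. Near one of them, use the tangential coordinate $\xi\in R^{n-1}$ and the height $s\ge0$ above the boundary. These coordinates preserve volume, and

$$g-h_+=|\nabla g(x^*)|\,s+\tfrac12\xi^TQ\xi+o(s+|\xi|^2),$$

where $Q$ is positive semidefinite. Rescale $\xi$ by $\sqrt r$ and $s$ by $r$. Fatou's lemma gives

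$$\liminf_{r\downarrow0}r^{-\kappa}\Phi_+(r)\ge p(x^*)\,\bigl|\{s>0,\ |\nabla g(x^*)|s+\tfrac12\xi^TQ\xi<1\}\bigr|.$$

If some $Q$ is singular, this volume is infinite and $A_+=\infty$.

If every $Q$ is positive definite, the minimizers are isolated, and hence finite in number. For small $r$, the set $\{x\in K_+\mid g\le h_++r\}$ lies near them, and its rescaled pieces are bounded. Dominated convergence gives

$$A_+=\frac{(2\pi)^{(n-1)/2}}{\Gamma((n+3)/2)}\sum_{x^*}\frac{p(x^*)}{|\nabla g(x^*)|\sqrt{\det Q(x^*)}}.$$

Thus (5.2) holds in every case. Under (A3), Theorem 1 forces $B>0$, and (3.2) converts the result into one for $\varepsilon(t)$.

**Theorem 2.** *For a smooth layered network with a Gaussian prior, smooth data, and (A3),*

$$\varepsilon(t)\sim B\,t^{-1-2/(n+1)},$$

*where $0<B<\infty$ is given by (5.3) with $\kappa=(n+1)/2$. Hence the exponent in Theorem 1 cannot be improved for any $n\ge2$.*

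## 6 Case 3: A Rectified Linear Network

The decision boundary now has edges and corners. A corner entering the data region cuts off less probability than a smooth surface entering to the same depth, so the examples take longer to detect it.

Put $j=\min(k,n)$ and $\kappa=(n+j)/2$. For almost every $v$, the kernel $N$ of $W$ has dimension $n-j$. The function $g$ is constant along $N$ and piecewise linear in $x$. Its Lipschitz constant is bounded by a function $\Lambda(v)\ge1$ of polynomial growth.

**The bound (5.1).** Let $\Omega\subset K_+$ be a ball of radius $R_0$ and center $o$ containing a minimizer $x^*$. For $0<\eta\le1$, put $x'=x^*+\eta(o-x^*)$. Consider the points $x'+\xi+z$ with

$$\xi\in N,\quad\xi\cdot(x'-o)\le0,\quad|\xi|^2\le R_0^2\eta/2,\qquad z\in N^\perp,\quad|z|\le R_0\eta/4 .$$

They lie in $\Omega$, because $|x'+\xi-o|^2\le R_0^2(1-\eta/2)\le R_0^2(1-\eta/4)^2$. They fill a volume at least $c\eta^{(n-j)/2+j}=c\eta^\kappa$, and they satisfy $g\le h_++2\Lambda\eta$. This proves (5.1).

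**The limit (5.2).** If $j<n$ and some minimizer is interior to $K_+$, then $\Phi_+(r)\ge c(v)r^j$ for small $r$, so $A_+=\infty$. Exclude this situation. Then $N$ is tangent to $\partial K_+$ at every boundary minimizer, since otherwise a displacement along $N$ would give an interior minimizer.

Near a minimizer $x^*$, write $x=x^*+\xi+z$ with $\xi\in N$ and $z\in N^\perp$. Then $g-h_+=G(z)$, where $G$ is positively homogeneous of degree one and $\Lambda$-Lipschitz. If $x^*$ is a boundary point with outward unit normal $\mathbf n$, then $K_+$ is locally described by

$$\varphi(\xi,z)+o(|z|+|\xi|^2)\le0,\qquad\varphi(\xi,z)=\mathbf n\cdot z+\tfrac12\xi^TQ\xi,$$

where $Q$ is the curvature form of the boundary restricted to $N$. For an interior minimizer, which is now possible only when $j=n$, omit all conditions involving $\varphi$ or $\mathbf n$ below.

Call $x^*$ *sharp* if the origin is the only point with both $G(z)\le0$ and $\varphi(\xi,z)\le0$. Put $\Sigma=\{G<1,\ \varphi<0\}$. Rescaling $\xi$ by $\sqrt r$ and $z$ by $r$, we obtain from Fatou's lemma

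$$\liminf_{r\downarrow0}r^{-\kappa}\Phi_+(r)\ge p(x^*)|\Sigma|.$$

Suppose that $x^*$ is not sharp. Choose $\eta>0$ and a small open ball $O\subset N^\perp$ on which $\Lambda|z|<1$ and $\mathbf n\cdot z<-\eta$. Then

$$\Sigma\supset\{\xi\in N\mid\xi^TQ\xi<2\eta\}\times O .$$

If $Q$ has a nonpositive eigenvalue, the first factor has infinite volume. If it has none, the failure of sharpness provides $z_0\ne0$ with $G(z_0)\le0$ and $\mathbf n\cdot z_0\le0$. Since $G(z+\tau z_0)\le\Lambda|z|$ for $\tau\ge0$, we may replace $O$ by the infinite tube $O+[0,\infty)z_0$. In either case $|\Sigma|=\infty$, and so $A_+=\infty$.

Suppose instead that every minimizer is sharp. By compactness and scaling, $\max(G,\varphi)\ge c(|z|+|\xi|^2)$ at each of them. Hence $g-h_+\ge c(|z|+|\xi|^2)$ on $K_+$ nearby. The minimizers are therefore isolated and finite in number, and the rescaled sublevel sets are bounded. The sets $\{G=1\}$ and $\{\varphi=0\}$ have measure zero, so dominated convergence gives

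$$A_+=\sum_{x^*}p(x^*)|\Sigma(x^*)|<\infty .$$

This proves (5.2).

It remains to show that $B>0$. By (5.3), it suffices to find a set of $v$ of positive measure on which $h_-<h_+$ and all minimizers are sharp. Such a set also establishes (A3).

In both constructions below, we give all hidden units beyond the first layer large positive biases, so that they are active throughout a ball containing the data. There $g$ is an affine function of the first-layer outputs. Its linear coefficients can be prescribed using one unit per layer, and the affine form persists under small changes of $v$. Additive constants in $g$ play no role.

**Linearly separable data.** Take a point far away on the positive side, along the normal of a strictly separating hyperplane. Let $x^\circ$ be a point of $K_+$ farthest from it. Then $K_+$ lies in a ball touching it at $x^\circ$, so the curvature form of $\partial K_+$ is positive definite near $x^\circ$. If the first point is sufficiently far away, the tangent plane at $x^\circ$ leaves $K_-$ strictly on the other side.

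Choose orthonormal coordinates $(x_1,\dots,x_n)$, with unit vectors $\mathbf e_i$, in which $x^\circ=0$ and $\mathbf e_1$ is the inward normal. Put

$$g_0(x)=x_1+\eta\sum_{i=2}^j|x_i|,$$

with $\eta\in(0,1]$ so small that $g_0<0$ on $K_-$. The only minimizer of $g_0$ on $K_+$ is 0, and $h_-<h_+$.

Since $|x_i|=2\max(x_i,0)-x_i$, this function is realized by $j-1$ units computing $\max(x_i,0)$ and one always active unit carrying the linear part. Make any remaining first-layer units always active, with output coefficient zero. For every sufficiently close $v$, we still have $h_-<h_+$, and near the data

$$g=l_1+\sum_{i=2}^j|l_i|+\text{constant}.$$

Here $l_1$ is an affine function close to $x_1$, and $l_i$ is an affine function close to $\eta x_i$. Their gradients form a basis of $N^\perp$. All minimizers are close to 0.

No minimizer is interior, since one can decrease $l_1$ while holding the other $l_i$ fixed. In particular, $N$ is tangent to the boundary at each minimizer.

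Next, all $l_i$ with $i\ge2$ vanish at a minimizer. If one did not, there would be a direction close to $\pm\mathbf e_i+(\eta/2)\mathbf e_1$ along which $|l_i|$ decreases at rate $\eta$, $l_1$ increases at rate $\eta/2$, and the others stay fixed. This direction points into $K_+$ and decreases $g$, a contradiction.

Consequently,

$$G(z)=\nabla l_1\cdot z+\sum_{i=2}^j|\nabla l_i\cdot z|.$$

For $g_0$ at 0, this is at least $\eta|z|$ on $\{z\in N^\perp\mid\mathbf n\cdot z\le0\}$. By continuity, it is at least $\eta|z|/2$ on the corresponding set for nearby $v$. Since $Q$ is positive definite, every minimizer is sharp. We have found an open set of the required $v$.

**General smooth data.** We use the fact that one-hidden-layer rectified linear networks approximate every continuous function uniformly on a compact set (Leshno *et al.* 1993). Choose a continuous function that is $-1$ on $K_-$, at least 1 on $K_+$, equal to 2 on $\partial K_+$, and equal to 1 at some interior point of $K_+$. Approximate it within $1/4$ using $k_1$ units.

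Let $k\ge k_0=\max(k_1+1,n)$, so that $j=n$. Realize the approximation with one spare first-layer unit that is always active, has input weights zero, and has output coefficient 1. For all nearby $v$, we have $h_-<h_+$, and all minimizers are interior.

Fix every parameter except the input weight vector $W_k$ of the spare unit. Near the data, $g=g_1+c\,W_k\cdot x$ with $c\ne0$, where $g_1$ is affine on each face of a fixed finite arrangement of hyperplanes. For almost every $W_k$, the function $g$ is nonconstant on every face of positive dimension. All minimizers are then vertices, and are therefore isolated. An isolated interior minimizer has $G(z)>0$ for $z\ne0$, so it is sharp. Fubini's theorem gives the required set of positive measure.

Combining these constructions with (5.3) and (3.2), we obtain the next result.

**Theorem 3.** *Consider a rectified linear network of any depth with $k$ units in its first hidden layer, a Gaussian prior, and smooth data.*

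*(i) If a hyperplane strictly separates $K_+$ from $K_-$, then for every $k\ge1$,*

$$\varepsilon(t)\sim B\,t^{-1-2/(n+\min(k,n))}.$$

*(ii) For any smooth data there is $k_0$ such that, for every $k\ge k_0$,*

$$\varepsilon(t)\sim B\,t^{-1-1/n}.$$

*In both cases $0<B<\infty$ is given by (5.3).*

**Remark.** The proof of (5.1) in this section, with $N$ replaced by $\{0\}$, applies to any Lipschitz activation function and gives $\kappa=n$. The domination argument of Section 5 uses only (5.1). Thus every layered network with a Lipschitz activation, a Gaussian prior, smooth data, and (A3) satisfies

$$c\,t^{-1-2/(n+1)}\le\varepsilon(t)\le C\,t^{-1-1/n}.$$

Theorems 2 and 3 show that both ends occur.

## 7 Case 4: A Machine That Is Kept until It Errs

We turn to the scheme for which Amari *et al.* (1992, Section 5) stated an exponential law. We read a random choice as a draw from the posterior, as in their definition of $\varepsilon(t)$.

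Let $\Pi_t$ be the prior conditioned on $V_t$. The learner starts with a draw $\hat w_0$ from the prior. It puts $\hat w_{t+1}=\hat w_t$ if $\hat w_t$ classifies the next example correctly. Otherwise it draws $\hat w_{t+1}$ afresh from $\Pi_{t+1}$. The following coupling argument is familiar from on-line learning (Maass 1991; Geulen *et al.* 2010).

Fix the sequence of examples, and suppose that $\hat w_t$ has distribution $\Pi_t$. For a Borel set $E$,

$$\mathrm{Prob}\{\hat w_{t+1}\in E\}=\Pi_t(E\cap V_{t+1})+\Bigl(1-\frac{Z_{t+1}}{Z_t}\Bigr)\Pi_{t+1}(E)=\Pi_{t+1}(E),$$

because $\Pi_t(E\cap V_{t+1})=(Z_{t+1}/Z_t)\Pi_{t+1}(E)$. By induction, $\hat w_t$ has distribution $\Pi_t$ for every $t$.

Let $t_*$ be the first time at which $\hat w_t\in S_0$. Almost surely the machine is never replaced afterward. Hence

$$\mathrm{Prob}\{t_*>t\}=\langle1-P_0/Z_t\rangle .$$

This lies between $\langle Z_t\rangle-P_0$ and $(\langle Z_t\rangle-P_0)/P_0$. It therefore tends to zero, and (4.6) bounds it from below.

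**Theorem 4.** *For a network satisfying (A1)–(A3), the learner that redraws only after an error has average error exactly $\varepsilon(t)$. Its learning curve is therefore not exponential. The time $t_*$ is almost surely finite, but*

$$\mathrm{Prob}\{t_*>t\}\ge c\,t^{-2/(n+1)}\qquad(t\ge1),$$

*so its expectation is infinite.*

**Remark.** The lower bounds concern a single randomly drawn machine. The majority vote under $\Pi_t$ does converge exponentially. It has zero error whenever $Z_t<2P_0$, since $S_0$ then holds more than half of the posterior. Choose $t_0$ with $\mathrm{Prob}\{Z_{t_0}\ge2P_0\}\le1/2$, and divide the examples into independent blocks of length $t_0$. The event $Z_t\ge2P_0$ requires the same inequality for every block separately. The error of the vote is thus at most $2^{-\lfloor t/t_0\rfloor}$.

## 8 Discussions

The difference between these results and the $t^{-2}$ law is not caused by the annealed approximation, which is asymptotically exact here by (3.2). It comes from the regularity condition on the growth of $e(w)$ outside $S_0$. That condition led to $\langle Z_t\rangle-P_0\sim C'/t$ with finite $C'$, and (4.6) excludes this for every network satisfying (A1)–(A3) with $n\ge2$.

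The original law does hold for some machines that cannot tilt their decision boundaries. Take $f(x,w)=x_1-w$ with a Gaussian prior and the teacher $\mathrm{sgn}\,x_1$. Let the inputs be uniform on $\{1\le|x_1|\le2\}\times[0,1]^{n-1}$. Then $e(w)=(|w|-1)/2$ for $1\le|w|\le2$, and (3.2) gives $\varepsilon(t)\sim Bt^{-2}$. If the input weights are also made modifiable, Theorem 1 applies to the same data and this rate is lost. Some condition on the inputs is needed as well. If they take only finitely many values, so does $e(w)$, and $I(t)$ decays exponentially.

The exponents in Theorems 2 and 3 do not involve the total number $m$ of parameters. They depend on the input dimension and on the corners that the network can form. For smooth, linearly separable data in the plane and a Gaussian prior, a $\tanh$ network of any size has $\varepsilon(t)\sim Bt^{-5/3}$. A rectified linear network with two or more first-layer units has $\varepsilon(t)\sim Bt^{-3/2}$. As $n$ increases, both exponents approach 1.

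Three questions remain open. We have not determined the exponents of narrow rectified linear networks on data that are not linearly separable. We have not treated inputs concentrated on a curved submanifold. Finally, our constants are not uniform in the network or in $n$, so the results do not say how many examples are needed before the asymptotic laws become visible.
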